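# Approximate Robust Geometric Programming over Ellipsoids in Time $\exp(\log^{3/2+o(1)}k)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the complexity of solving a robust geometric program (GP) with ellipsoidal uncertainty to a fixed accuracy $\epsilon$, without changing the uncertainty set. If each constraint has at most $k$ terms, we show that the worst-case value of a constraint can be found within $\epsilon$ by a randomized algorithm that uses $\exp(\log^{3/2+o(1)}k)$ real arithmetic operations, times a polynomial in the dimensions. For a robust GP with bounded variables that is feasible with margin $\epsilon$, this yields a robustly feasible point whose cost is at most $\epsilon$ above the best cost attainable with that margin. By comparison, a convex piecewise-linear approximation of a single constraint can need $\exp(\Omega(\log^2k))$ pieces.

The exponent $3/2$ is optimal unless the spectral norm of a symmetric $d\times d\times d$ tensor can be approximated within every fixed factor greater than one in time $\exp(O(d^{c}))$, for some $c<1$. Under the randomized exponential time hypothesis the exponent is at least $4/3$, so there is no polynomial-time approximation scheme.

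**Key words:** Geometric programming, robust optimization, ellipsoidal uncertainty, log-sum-exp function, approximation scheme, tensor spectral norm.

## 1 Introduction

### 1.1 Geometric programming

Let $\mathbf{lse}(z_1,\ldots,z_k)=\log(e^{z_1}+\cdots+e^{z_k})$ denote the *log-sum-exp* function. A *geometric program* in convex form minimizes a linear function of $y\in\mathbf R^n$ subject to constraints $\mathbf{lse}(A_iy+b_i)\le0$ and linear equations [BV04]. We take the equations to have been eliminated. An additive error $\epsilon$ in a log-sum-exp constraint is a factor $e^\epsilon$ in the corresponding posynomial, so additive error is the natural measure of accuracy.

### 1.2 Robust geometric programming

Suppose that $A_i$ and $b_i$ are affine functions of a parameter that ranges over an ellipsoid. After an affine change of parameter, the ellipsoid is the unit ball of $\mathbf R^d$. We consider the *robust GP* (RGP)

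$$
\begin{array}{ll}
\text{minimize}& c^Ty\\
\text{subject to}&\sup_{\|u\|\le1}\mathbf{lse}\big(A_i(u)y+b_i(u)\big)\le0,\quad i=1,\ldots,m,\\
&\|y\|\le R,
\end{array}\tag{1}
$$

in which each constraint has at most $k\ge2$ terms. Here $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_F$.

Hsiung, Kim, and Boyd [HKB08] raised the question of whether RGPs are tractable. They noted that direct piecewise-linear (PWL) approximation reaches any accuracy but becomes too large as $k$ grows. They therefore proposed a reduction to two-term constraints, which is conservative. Other conservative approximations appear in [SBH18], and exact reformulations for different uncertainty models in [CS13]. Chassein and Goerigk [CG19] proved co-NP-hardness for polyhedral uncertainty. These results leave open how much work a prescribed accuracy requires for an ellipsoid.

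For fixed $y$, evaluating a constraint of (1) is the *worst-case analysis problem*

$$
f^\star=\max_{\|u\|\le1}f(u),\qquad f(u)=\log\sum_{i=1}^k\exp(a_i^Tu+b_i).\tag{2}
$$

The closest algorithms with guarantees that we know of treat related convex maximization problems. Maurey's sampling argument [Pis81] typically gives running times of the form $\exp(O(\log^2k))$; see [Bar15, BH15]. For the mode of a Gaussian kernel density estimate with $k$ centers, Lee et al. [LLM+19] obtain $\exp(\log^{3+o(1)}k)$ by dimension reduction.

### 1.3 Main results

We count real arithmetic operations. Elementary functions and Gaussian samples have unit cost, and eigenvalue decompositions have polynomial cost. For $0<\epsilon\le1$, let

$$
\ell=2+\frac{\log k}{\epsilon},\qquad T(k,\epsilon)=\exp\big(O(\ell^{3/2}\log^{13}\ell)\big).
$$

The failure probability is denoted by $\delta\in(0,1/2)$.

**Theorem 1.** *A randomized algorithm finds, with probability at least $1-\delta$, a point $u$ with $\|u\|\le1$ and $f(u)\ge f^\star-\epsilon$. It uses $T(k,\epsilon)\,\mathrm{poly}(d)\log(1/\delta)$ operations.*

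There is no assumption on the rank, signs, or size of the data. For the RGP, let $M>0$ be a given bound on $\|c\|$ and on the norms of the rows of $A_i(u)$ for $\|u\|\le1$.

**Theorem 2.** *Suppose that (1) remains feasible when the right-hand sides $0$ are replaced by $-\epsilon$, and let $p_\epsilon$ be the resulting optimal value. A randomized algorithm finds, with probability at least $1-\delta$, a feasible point $y$ of (1) with $c^Ty\le p_\epsilon+\epsilon$. It uses $T(k,\epsilon)\,\mathrm{poly}(m,n,d,\log(2+MR/\epsilon),\log(1/\delta))$ operations.*

The spectral norm of a symmetric tensor $\mathcal A\in\mathbf R^{d\times d\times d}$ is $\|\mathcal A\|=\max_{\|u\|=1}\mathcal A(u,u,u)$. The randomized exponential time hypothesis (ETH) asserts that, for some $c>0$, no randomized algorithm decides 3-SAT on $n$ variables in time $2^{cn}$.

**Theorem 3.** *Let $p\ge1$. Suppose that a randomized algorithm estimates $f^\star$ within some fixed additive constant, with probability at least $2/3$, in time $\exp(O(\log^pk))\,\mathrm{poly}(d)$. Then the following hold in the same model of computation.*

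*(a) For every fixed $\eta>0$, the spectral norm of a symmetric $d\times d\times d$ tensor can be approximated within a factor $1+\eta$ in randomized time $\exp(O(d^{2p/3}))$.*

*(b) If $p<4/3$, the randomized ETH is false.*

These bounds also apply to the task in Theorem 2, since minimizing a scalar $y$ subject to $\sup_{\|u\|\le1}f(u)-y\le0$ is an RGP.

For $p<3/2$, part (a) would detect a spike in a Gaussian tensor at a constant multiple of the statistical threshold in time $\exp(O(d^c))$ with $c<1$. That task is conjectured to need time $\exp(d^{1-o(1)})$, on the evidence of the low-degree lower bound in [KWB19]. For worst-case algorithms for cubic forms, see [KN08, HKPT23].

### 1.4 Brief overview and outline

Think of $L$ as $\log k$. If the gradient of $f$ at its maximizer has norm at least $\sqrt L$, we locate the maximizer by Maurey sampling at successively finer scales.

If the gradient is smaller, $f$ can be nearly constant on a sphere of dimension $L^2$, which is too large to search. We then estimate the Hessian at the unknown maximizer. Directions with enough curvature let us locate the maximizer more precisely. If instead there are many flat directions, we can fill them with Gaussian noise at a known gain. The main step is to show that global optimality forces the higher derivatives to be small in nearly flat directions. This makes the Hessian estimates accurate enough.

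In §2 we reduce Theorems 1 and 2 to one randomized trial, which we construct in §3. In §4 we describe the hard examples. Conclusions are in §5, and the longer proofs are in the appendices.

## 2 Solving robust GPs via worst-case analysis

### 2.1 Improving the accuracy

It is enough to solve (2) with a slowly growing error and a small probability of success.

**Proposition 1.** *There is a constant $L_0$ such that, for $L\ge\max\{L_0,\log k\}$, a randomized trial with $\mathrm{poly}(k,d,L)$ operations returns a point $u$ in the unit ball that satisfies $f(u)\ge f^\star-O(\log^2L)$ with probability at least $\exp(-O(L^{3/2}\log^{10}L))$.*

To deduce Theorem 1, let $N=\lceil K_0\epsilon^{-1}\log^2\ell\rceil$. Expanding $(e^f)^N$ expresses $Nf$ in the form (2) with $k^N$ terms. Apply Proposition 1 to $Nf$ with $L=\max\{L_0,N\log k\}$. The error in $f$ is $O(\log^2L)/N$, which is at most $\epsilon$ when the absolute constant $K_0$ is large. Since $L=O(\ell\log^2\ell)$, the best of $T(k,\epsilon)\log(1/\delta)$ independent trials proves Theorem 1.

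### 2.2 Cutting planes

We use Theorem 1 as the separation routine in the ellipsoid method [GLS88]. Alternating worst-case analysis with optimization is standard in robust optimization; see [MB09].

At a center $y$ with $\|y\|>R$, cut using the norm bound. Otherwise, find for each constraint a parameter $u_i$ within $\epsilon/2$ of the worst case. If some value $\mathbf{lse}(A_i(u_i)y+b_i(u_i))$ exceeds $-\epsilon/2$, cut using its gradient in $y$. If none does, $y$ is feasible, so we record it and cut using the objective (or stop, if $c=0$).

Let $y^\circ$ attain $p_\epsilon$, and contract the ball $\|y\|\le R$ toward $y^\circ$ by the factor $t=\min\{1,\epsilon/(4MR)\}$. On the contracted ball, all robust constraint values are at most $-\epsilon/2$ and the cost is at most $p_\epsilon+\epsilon/2$. Thus only an objective cut can remove a point of it. By the volume bound for the ellipsoid method, some point of it is removed within $O(n^2\log(2/t))$ steps. The center recorded at that step has cost at most $p_\epsilon+\epsilon/2$. A union bound over the calls to Theorem 1 proves Theorem 2.

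## 3 Worst-case analysis of the log-sum-exp function

### 3.1 Definitions

Throughout this section $L\ge\log k$ is sufficiently large, $\beta=12\log L$, and implied constants are absolute. For a nonempty index set $I$, let $f_I$ be the function in (2) with the sum restricted to $I$. Its *weights* at $u$ are the probabilities $\exp(a_i^Tu+b_i-f_I(u))$, $i\in I$. The mean of the $a_i$ under these weights is $\nabla f_I(u)$.

To *guess* an element of a finite set is to choose it uniformly at random. We also guess samples from an unknown distribution $P$ by drawing them from a known distribution $Q$. The data processing inequality for relative entropy gives $D(P\|Q)\ge P(\mathcal E)\log(1/Q(\mathcal E))-\log2$ for every event $\mathcal E$. Hence

$$
P(\mathcal E)\ge\tfrac12\quad\Longrightarrow\quad Q(\mathcal E)\ge\tfrac14e^{-2D(P\|Q)}.\tag{3}
$$

Guessing a random vector that correlates with an optimizer is an idea used by Khot and Naor [KN08].

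Each step of a trial is analyzed conditionally on the success of the earlier steps, and the probabilities are multiplied. A trial that meets an undefined operation, or exceeds the stated number of steps, returns $0$.

### 3.2 Steep maximizers

Let $u^\star$ maximize $f$ on the unit sphere, so that $\nabla f(u^\star)=\mu u^\star$ for some $\mu$. Let $q_i=e^{-h_i}$ be the weights at $u^\star$. Evaluating $f$ at $a_i/\|a_i\|$ gives $\|a_i\|+b_i\le f(u^\star)$, and this also holds if $a_i=0$. Since the entropy $\mathbf E_qh$ is at most $L$,

$$
h_i\ge\|a_i\|-a_i^Tu^\star,\qquad \mathbf E_q\|a\|\le\mu+L.\tag{4}
$$

**Lemma 1.** *If $\mu\ge\sqrt L$, a randomized procedure with $\mathrm{poly}(k,d,L)$ operations finds a unit vector $v$ with $f(v)\ge f(u^\star)-1/2$, with probability at least $\exp(-O(L^{3/2}\log L))$. It uses only normalized sums of the $a_i$, sampled according to the weights at known points. The conclusion still holds if these weights are known only within a constant factor.*

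The proof is in Appendix A.1.

### 3.3 Reserves

A *reserve* is a triple $(I,\sigma,U)$ with the following properties:

- $I$ is nonempty, and $\|a_i\|\le4L$ for $i\in I$.
- $0\le\sigma\le3\sqrt L$.
- If $\sigma>0$, then $U$ is a subspace of dimension $n_U\ge L^{3/2}$, and $\|P_Ua_i\|^2\ge\sigma n_U$ for $i\in I$.

Here $P_U$ is the orthogonal projector onto $U$. Define

$$
\Psi_0(z)=f_I(z)+\frac\sigma2(1-\|z\|^2),\qquad \Psi(z)=\Psi_0(z)+\beta\log(1-\|z\|^2).
$$

The second term of $\Psi_0$ is the gain from spending the unused radius on Gaussian noise in $U$.

**Lemma 2.** *Given a reserve and a point $z$ in the unit ball, one Gaussian sample yields, with probability $e^{-O(L)}$, a point $u$ in the unit ball with $f(u)\ge\Psi_0(z)-O(1)$. In particular, $\max\Psi\le f^\star+O(1)$.*

The proof is in Appendix A.2.

For a given reserve, fix a maximizer $z$ of $\Psi$ on the open unit ball. This point is used only in the analysis. Set

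$$
s=1-\|z\|^2,\qquad\gamma=2\beta/s,\qquad\lambda=\sigma+\gamma.
$$

Let $q$ be the weights of $f_I$ at $z$, and let $a$ be the random vector equal to $a_i$ with probability $q_i$. Stationarity gives $\mathbf Ea=\lambda z$. Write $x=a-\lambda z$ and $C=\mathbf Exx^T$.

For a displacement $v$, let $\tau=2z^Tv+\|v\|^2$. We have $\Psi(z+v)\le\Psi(z)$, and $-\log(1-t)\le t+t^2$ for $|t|\le1/2$. These give the basic optimality inequality

$$
\log\mathbf Ee^{x^Tv}\le\frac\lambda2\|v\|^2+\frac{\beta\tau^2}{s^2}\qquad\text{whenever }|\tau|\le s/2.\tag{5}
$$

Expanding at $v=0$ yields

$$
C\preceq\lambda I_d+(2\gamma^2/\beta)zz^T.\tag{6}
$$

If $\lambda\le3\sqrt L$, then $2\gamma^2/\beta\le L$ and $\|C\|\le2L$. In that case

$$
s\ge L^{-1/2},\qquad\|x\|\le5L,\qquad\operatorname{tr}C\le16L^2,\qquad\|C\|_F\le7L^{5/4},\tag{7}
$$

where the last bound follows from $\operatorname{tr}C^2\le\lambda\operatorname{tr}C+L\|C\|$.

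**Proposition 2.** *Suppose that $\lambda\le3\sqrt L$. A procedure with $\mathrm{poly}(k,d,L)$ operations returns, with probability at least $\exp(-O(L^{3/2}\beta^9))$, one of the following:*

*(a) a point $\hat z$ in the unit ball with $\|\hat z-z\|\le1/L$;*

*(b) a reserve $(I',\sigma',U')$ with $\sigma'\le\lambda$, whose function $\Psi'$ satisfies $\max\Psi'\ge\max\Psi+\log L$.*

*Proof of Proposition 1, given Proposition 2.* By convexity, $f(u^\star)=f^\star$. Guess whether $\mu\ge\sqrt L$. If so, use Lemma 1.

Otherwise, (4) shows that $I=\{i:\|a_i\|\le4L\}$ has weight at least $1/2$ at $u^\star$. Start with this $I$ and $\sigma=0$. Evaluating $\Psi$ at $(1-1/L)u^\star$ gives

$$
\max\Psi\ge f^\star-\beta\log L-5.\tag{8}
$$

By (8) and Lemma 2, outcome (b) can occur at most $2\beta$ times in succession.

For each successive reserve, guess whether $\lambda\|z\|^2\ge\sqrt L$. If so, apply Lemma 1 to $v\mapsto f_I(\|z\|v)$. This function is maximized on the sphere at $z/\|z\|$, with $\mu=\lambda\|z\|^2$. It suffices to guess $r\in[0,1]$ within $1/L$ of $\|z\|$, since this changes the weights by a factor of at most $e^8$. The resulting point $\hat z=rv$ satisfies $\Psi_0(\hat z)\ge\Psi_0(z)-O(1)$.

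If $\lambda\|z\|^2<\sqrt L$, the cases $\|z\|^2\ge1/2$ and $\|z\|^2<1/2$ give $\lambda\le\max\{2\sqrt L,\sigma+4\beta\}$. By induction over the reserves, $\lambda\le2\sqrt L+4\beta(2\beta+1)\le3\sqrt L$, so Proposition 2 applies. In case (b) we continue with the new reserve. In case (a) we again have $\Psi_0(\hat z)\ge\Psi_0(z)-O(1)$.

Finally, apply Lemma 2 to $\hat z$. Since $\Psi_0(z)\ge\max\Psi$, inequality (8) gives $f(u)\ge f^\star-O(\log^2L)$. There are $O(\beta)$ stages, so the success probability is at least $\exp(-O(L^{3/2}\beta^{10}))$. □

### 3.4 Constructive algorithm

We now prove Proposition 2. Guess $\hat\lambda$ with $|\hat\lambda-\lambda|\le L^{-3}$, and let $\hat\gamma=\hat\lambda-\sigma$.

The procedure works in *passes*. A pass starts with $\hat z$ and $\rho\in(1/L,1]$ such that $\|z-\hat z\|\le\rho$. Initially $\hat z=0$ and $\rho=1$. During a pass we maintain an invertible matrix $B$, a symmetric matrix $\hat C$, and a number $\kappa$. With $\omega=B^{-1}(z-\hat z)$, the invariant is

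$$
\|B\|\le1,\qquad\|\omega\|\le2\rho,\qquad\|\hat\lambda B^TB-\hat C\|\le\kappa,\qquad\|B^TCB-\hat C\|_F\le\kappa L^{3/4}.\tag{9}
$$

Thus $z$ lies in a known ellipsoid. In the coordinates of that ellipsoid, $\lambda I_d-C$ has norm about $\kappa$ or less, apart from an error of controlled Frobenius norm.

For $\nu>0$ with $\nu\|\hat C\|<1$, let $\phi_p^\nu$ be the density of $\mathcal N(\nu p,\nu I_d-\nu^2\hat C)$ with respect to $\mathcal N(0,\nu I_d)$. Explicitly, with $K=(I_d-\nu\hat C)^{-1}$,

$$
\phi_p^\nu(\zeta)=(\det K)^{1/2}\exp\Big(p^TK\zeta-\frac\nu2p^TKp-\frac12\zeta^TK\hat C\zeta\Big).\tag{10}
$$

Set $\theta=\rho^2L^{-3/2}\beta^{-7}$, and define the computable function

$$
H(\zeta)=\sum_{i\in I}e^{a_i^T\hat z+b_i}\,\phi^\theta_{B^T(a_i-\hat\lambda\hat z)}(\zeta).\tag{11}
$$

A pass begins with the following loop.

> **given** $\hat z$ and $\rho$
>
> $B:=I_d$, $\ \hat C:=0$, $\ \kappa:=7\sqrt L$
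>
> **repeat**
>
> 1. draw independent $\zeta,\zeta'\sim\mathcal N(0,\theta I_d)$
> 2. $g:=\nabla\log H(\zeta)$, $\ J:=\nabla^2\log H(\zeta)$, $\ \Gamma:=\hat\lambda B^TB-\hat C-J$
> 3. let $P$ be the spectral projector of $\Gamma$ for the eigenvalues of modulus greater than $\kappa/2$
> 4. $D:=I_d-P+(\kappa/2)^{1/2}|\Gamma|^{-1/2}P$
> 5. $\hat z:=\hat z+B\Gamma^{-1}P(g-J\zeta')$
> 6. $B:=BD$, $\ \hat C:=D(\hat C+J)D$, $\ \kappa:=\kappa/2$
>
> **until** $\kappa\le\hat\gamma/800$

The inverses are taken on the range of $P$. By (7), the invariant holds initially. The next lemma is the main estimate.

**Lemma 3.** *Suppose that $\lambda\le3\sqrt L$, that (9) holds, and that $\gamma/1000\le\kappa\le7\sqrt L$. With probability at least $\exp(-O(L^{3/2}\beta^7))$, steps 1 and 2 give*

$$
\|B^TCB-\hat C-J\|_F=O(\kappa L^{3/4}/\beta),\qquad\|g-J\zeta'-\Gamma\omega\|=O(\kappa\rho/\beta).\tag{12}
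$$

The proof is in Appendix B.

*Proof of Proposition 2.* Suppose that (12) holds in each iteration. Since $\|D\|\le1$ and $\|D\Gamma D\|\le\kappa/2$, the three matrix bounds in (9) are preserved. The new value of $\omega$ is

$$
(I_d-P)\omega-D^{-1}\Gamma^{-1}P(g-J\zeta'-\Gamma\omega).
$$

These two terms are orthogonal, and $\|D^{-1}\Gamma^{-1}P\|\le2/\kappa$. Thus $\|\omega\|^2$ increases by $O(\rho^2/\beta^2)$ per iteration. It starts at no more than $\rho^2$, and there are $O(\beta)$ iterations, so $\|\omega\|\le2\rho$ throughout.

After the loop, let $U'$ be the span of the left singular vectors of $B$ with singular values at least $1/8$. Write $n'=\dim U'$.

*Case 1: $n'<L^{3/2}$.* Draw $\zeta\sim\mathcal N(0,\theta I_d)$ and replace $\hat z$ by $\hat z+P_{U'}B\zeta$. If $\zeta$ were $\omega+\xi$ with $\xi\sim\mathcal N(0,\theta I_d)$, the new error would be

$$
(I_d-P_{U'})B\omega-P_{U'}B\xi.
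$$

The first term has norm at most $\rho/4$. The second has mean square at most $\theta n'\le\rho^2\beta^{-7}$. By (3), the new error has norm at most $\rho/2$ with probability at least $\exp(-O(L^{3/2}\beta^7))$. We halve $\rho$ and start another pass. Once $\rho\le1/L$, projecting $\hat z$ onto the unit ball gives outcome (a).

*Case 2: $n'\ge L^{3/2}$.* Let $u_j,v_j$, $j=1,\ldots,n'$, be the relevant left and right singular vectors of $B$. By (9),

$$
u_j^T(\lambda I_d-C)u_j\le64\Big(2\kappa+\big|v_j^T(B^TCB-\hat C)v_j\big|\Big).
$$

The absolute values on the right have average at most $\kappa L^{3/4}/\sqrt{n'}\le\kappa$. Therefore

$$
\mathbf E\|P_{U'}a\|^2/n'\ge\operatorname{tr}(P_{U'}C)/n'\ge\lambda-192\kappa\ge\sigma+3\gamma/4.
$$

Set $\sigma'=\sigma+\hat\gamma/3$ and $I'=\{i\in I:\|P_{U'}a_i\|^2\ge\sigma'n'\}$. Then $\gamma/4\le\sigma'-\sigma\le\gamma/2$. Since $\|a\|^2\le16L^2$, the set $I'$ has weight at least $\gamma/(64L^2)\ge L^{-2}$. Hence $(I',\sigma',U')$ is a reserve, and

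$$
\Psi'(z)\ge\Psi(z)-2\log L+\gamma s/8=\Psi(z)+\log L.
$$

This is outcome (b).

There are $O(\beta)$ passes of $O(\beta)$ iterations each, which gives the stated probability. □

## 4 Hard examples

### 4.1 Sampling a cumulant generating function

All our examples come from the following approximation.

**Lemma 4.** *Let $X\in\mathbf R^d$ be a centered random vector, let $r>0$, and let $k\ge10^8\,\mathbf Ee^{4r\|X\|}$. Take $a_i=rX_i$, with $X_i$ independent copies of $X$, and $b_i=-\log k$. With probability at least $0.99$,*

$$
\big|f(u)-\log\mathbf Ee^{ru^TX}\big|\le0.1\qquad\text{for all }\|u\|\le1.
$$

*Proof.* Expand the exponential and apply the Cauchy–Schwarz inequality to each empirical moment tensor. This gives

$$
\mathbf E\sup_{\|u\|\le1}\big|e^{f(u)}-\mathbf Ee^{ru^TX}\big|\le\sum_{j\ge0}\frac{r^j}{j!}\Big(\frac{\mathbf E\|X\|^{2j}}k\Big)^{1/2}\le\sum_{j\ge0}2^{-j}\Big(\frac{\mathbf Ee^{4r\|X\|}}k\Big)^{1/2}\le2\cdot10^{-4}.
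$$

Now use Markov's inequality and $\mathbf Ee^{ru^TX}\ge1$. □

In each application, $1\le r=o(\sqrt d)$ and

$$
\|X\|=O\big(\sqrt d+(\|g\|^2+\|g'\|^2)/\sqrt d\big),
$$

where $g,g'$ are centered Gaussian vectors with covariance at most $I_d$. We can therefore take

$$
\log k=O(r\sqrt d).\tag{13}
$$

Theorem 3(a) uses a small quadratic perturbation of a Gaussian vector, with $r$ of order $d^{1/6}$. Theorem 3(b) uses a perturbed vector of random signs, with $r$ of order $d^{1/4}$. The proofs are in Appendix C.

### 4.2 PWL approximation

The following bound needs no complexity assumption.

**Proposition 3.** *For arbitrarily large $k$ there are functions $f$ of the form (2) such that every maximum of affine functions that is within $1$ of $f$ on the unit ball has $\exp(\Omega(\log^2k))$ pieces.*

*Proof.* Take $X\sim\mathcal N(0,I_d)$ and $r=10$. Lemma 4 gives $f$ within $0.1$ of $50\|u\|^2$, with $\log k=O(\sqrt d)$. Suppose that one affine piece is active at both $u$ and $u'$. Comparing its values at these points and at their midpoint gives $12.5\|u-u'\|^2\le2.2$. So each piece is active only inside a ball of radius $1/2$, and at least $2^d$ pieces are needed. □

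## 5 Conclusions

At fixed accuracy, robust geometric programming over an ellipsoid can be carried out, in the sense of Theorem 2, in time $\exp(\log^{3/2+o(1)}k)$ times a polynomial. The exponent $3/2$ cannot be lowered if approximating the tensor spectral norm needs nearly exponential time. From the randomized ETH alone we obtain only the exponent $4/3$. We have not optimized the dependence on $\epsilon$, and the constants in the algorithm are far too large for practical use.

## A Proofs of the sampling lemmas

### A.1 Proof of Lemma 1

For a unit vector $v$, let $q^v$ be the weights at $v$. Convexity gives

$$
f(v)\ge f(u^\star)-\mu\|v-u^\star\|^2/2,
$$

so it suffices to reach $\mu\|v-u^\star\|^2\le1$. Optimality of $u^\star$ gives

$$
D(q\|q^v)=f(v)-f(u^\star)+\mu\|v-u^\star\|^2/2\le\mu\|v-u^\star\|^2/2.\tag{14}
$$

Guess the index for which $a_i/\|a_i\|$ is closest to $u^\star$, and start from this unit vector. Let $\rho_0$ be its distance from $u^\star$.

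Suppose that we have a unit vector $v$ with $\|v-u^\star\|\le\rho$, where $\rho\le\rho_0$ and $\mu\rho^2>1$. We show how to halve $\rho$. By (4) and the definition of $\rho_0$,

$$
\|a_i\|\le2h_i/\rho^2\le2\mu h_i\qquad\text{for all }i.
$$

In particular, $\mu\le\mathbf E_q\|a\|\le2L/\rho^2$. Splitting according to whether $h_i\le2L$, we get

$$
\mathbf E_q(\|a\|h)\le2L(\mu+L)+2\mu k(2L)^2e^{-2L}\le V:=3L(\mu+L).
$$

Let $a^\perp$ be the component of $a$ orthogonal to $u^\star$. By (4), $\|a_i^\perp\|^2\le2\|a_i\|h_i$. Thus

$$
\mathbf E_q\|a^\perp\|^2\le2V,\qquad\mathbf E_q\|a\|^2\le2V/\rho^2.
$$

Let $\bar a$ be the mean of $N=\lceil200V/(\mu^2\rho^2)\rceil$ independent samples from $q$. By Chebyshev's inequality, with probability at least $0.8$ we have both $\bar a^Tu^\star\ge\mu/2$ and $\|\bar a^\perp\|\le\mu\rho/4$. In that event, $\bar a/\|\bar a\|$ is within $\rho/2$ of $u^\star$.

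Since $1<\mu\rho^2\le2L$ and $\mu\ge\sqrt L$, we have $N\le N\mu\rho^2=O(L^{3/2})$. The procedure guesses $N$ and samples from $q^v$. By (3) and (14), it halves $\rho$ with probability at least $\exp(-O(L^{3/2}))$. Constant-factor errors in the weights cost a further factor $e^{-O(N)}$.

Since $\mu\rho^2\le2L$, only $O(\log L)$ halvings are needed, and the procedure guesses their number. The initial guess costs a factor $1/k\ge e^{-L}$. □

### A.2 Proof of Lemma 2

Let $s=1-\|z\|^2$ and $t=20/\sqrt L$. If $\sigma=0$ or $s\le t$, take $u=z$, which loses at most $\sigma t/2\le30$.

Otherwise, let $G\sim\mathcal N(0,(s-t)P_U/n_U)$. The variable $\|z+G\|^2$ has mean $1-t$ and variance at most $6L^{-3/2}$. Hence $\|z+G\|\le1-5/\sqrt L$ with probability at least $1/2$.

Tilting the law of $G$ by $e^{a_i^TG}$ translates it by a vector of norm at most $4L/n_U\le4/\sqrt L$. So for each $i\in I$,

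$$
\mathbf E\big[e^{a_i^TG}\mathbf 1_{\|z+G\|\le1}\big]\ge\tfrac12\mathbf Ee^{a_i^TG}\ge\tfrac12e^{\sigma(s-t)/2}.
$$

The variable $e^{f_I(z+G)-\Psi_0(z)}\mathbf 1_{\|z+G\|\le1}$ therefore has mean at least $e^{-30}/2$. It is at most $e^{8L}$, so it exceeds $e^{-30}/4$ with probability $e^{-O(L)}$. Return $z+G$ if it lies in the unit ball, and $0$ otherwise. □

## B Proof of Lemma 3

Write

$$
X=B^Tx,\qquad\tilde C=B^TCB,\qquad\Lambda=\lambda B^TB,\qquad\Delta=\tilde C-\hat C,\qquad w=B^Tz.
$$

Since $L$ is large, $\kappa\ge\gamma/1000\ge1/s\ge1$. The bounds (7) hold for $X$ and $\tilde C$. By (6), $\|\tilde C\|\le\lambda+2000\kappa\lambda/\beta$. Together with (9), this gives

$$
\begin{gathered}
\|\tilde C\|\le6\kappa\sqrt L,\qquad\|\Lambda-\hat C\|\le2\kappa,\qquad\|\Delta\|_F\le\kappa L^{3/4},\\
\|\hat C\|\le17\sqrt L,\qquad\|\hat C\|_F\le14L^{5/4}.
\end{gathered}\tag{15}
$$

Applying (5) to $Bv$ gives

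$$
\mathbf Ee^{X^Tv}\le e^{v^T\Lambda v/2+\beta}\qquad\text{if }\|v\|^2\le s/4\text{ and }|w^Tv|\le s/8.\tag{16}
$$

### B.1 Concentration of a quadratic form

Define

$$
Y=\big|X^T\hat CX-\|\hat C\|_F^2\big|+64(w^TX)^2/s^2.
$$

**Lemma 5.** *We have $\mathbf EY=O(\beta\kappa L^2)$, and $Y=O(L^3)$ always.*

*Proof.* The second claim follows from (7) and (15).

For the first, let $\alpha=1/(1000\kappa L^2)$, and let $V\sim\mathcal N(0,\alpha\tilde C)$ be independent of $X$. Let $\mathcal V$ be the set of vectors $v$ that satisfy the two conditions in (16) and also

$$
v^T\Lambda v\le\alpha\operatorname{tr}(\Lambda\tilde C)+1.
$$

We claim that, for every value of $X$, the vector $V+\alpha\tilde CX$ lies in $\mathcal V$ with probability at least $1/2$. The shift has norm $\|\alpha\tilde CX\|\le0.03L^{-1/2}\le0.03s$. We check the three conditions in turn.

- Since $\mathbf E\|V\|^2\le0.016s$, we have $\|V\|\le0.4\sqrt s$ with probability at least $0.9$.
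- The variance of $w^TV$ is $O(L^{-3/2})=o(s^2)$, so $|w^TV|\le0.09s$ with probability $1-o(1)$.
- The variable $V^T\Lambda V$ has mean $\alpha\operatorname{tr}(\Lambda\tilde C)$ and variance at most $2\alpha^2\lambda^2\|\tilde C\|_F^2=O(L^{-1/2})$. When $\|V\|\le0.4$, the shift changes it by less than $0.1$.

This proves the claim.

Tilting $V$ by $e^{X^TV}$ translates it by $\alpha\tilde CX$. The claim and (16) therefore give

$$
\tfrac12\mathbf Ee^{\alpha X^T\tilde CX/2}\le\mathbf E\big[e^{X^TV}\mathbf 1_{V\in\mathcal V}\big]\le\exp\big(\alpha\operatorname{tr}(\Lambda\tilde C)/2+\beta+1/2\big).
$$

Moreover,

$$
\operatorname{tr}(\Lambda\tilde C)-\|\tilde C\|_F^2=\operatorname{tr}\big(\tilde C(\Lambda-\hat C)\big)-\operatorname{tr}(\tilde C\Delta)\le39\kappa L^2.
$$

So $Z=\alpha(X^T\tilde CX-\|\tilde C\|_F^2)/2$ satisfies $\mathbf Ee^Z=O(e^\beta)$. Since $\mathbf EZ=0$, Jensen's inequality gives

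$$
\mathbf E|Z|=2\,\mathbf E\max\{Z,0\}\le2\log(1+\mathbf Ee^Z)=O(\beta).
$$

It remains to replace $\tilde C$ by $\hat C$ and to bound the second term of $Y$. By (7) and (15),

$$
\mathbf E|X^T\Delta X|\le\|\tilde C\|_F\|\Delta\|_F\le7\kappa L^2,\qquad\big|\|\hat C\|_F^2-\|\tilde C\|_F^2\big|\le21\kappa L^2,
$$

and $\mathbf E(w^TX)^2/s^2\le6\kappa L^{3/2}$. □

### B.2 A bound on the higher derivatives

For an event $S$ determined by $X$, define

$$
\Phi_S(v)=\mathbf E\big[\mathbf 1_S\,e^{X^Tv-v^T\hat Cv/2}\big],\qquad\varphi_S^\nu(\zeta)=\mathbf E\big[\mathbf 1_S\,\phi_X^\nu(\zeta)\big].
$$

We omit $S$ when it is the whole space. Norms and Hermite expansions of $\varphi_S^\nu$ are taken with respect to $\xi\sim\mathcal N(0,\nu I_d)$.

By the definition of $\phi_p^\nu$ as a density, $\varphi_S^\nu\ge0$ and $\|\varphi_S^\nu\|_1=\mathbf{Prob}(S)$. The Gaussian moment generating function also gives

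$$
\mathbf E\big[\varphi_S^\nu(\xi)\,e^{v^T\xi/\nu-\|v\|^2/(2\nu)}\big]=\Phi_S(v).
$$

The exponential here is the generating function of the Hermite polynomials. Hence the degree-$j$ Hermite component of $\varphi_S^\nu$ has squared norm $\nu^j\|\nabla^j\Phi_S(0)\|_F^2/j!$. We use the seminorm

$$
[\Phi_S]_\nu=\Big(\sum_{j\ge3}\frac{\nu^j}{j!}\|\nabla^j\Phi_S(0)\|_F^2\Big)^{1/2}.
$$

**Lemma 6.** $[\Phi]_{4\theta}^2=O(\beta^5\theta^3\kappa^{3/2}L^3)$.

The proof combines a second-moment calculation with two independent copies, as in [KWB19], and the hypercontractive argument behind the level-$k$ inequalities [OD14].

*Proof.* Let $\nu_0=1/(10\sqrt\kappa L)$. First suppose that $\nu\le\nu_0$ and that $Y\le\nu^{-2}$ on $S$.

Put $W=(I_d-\nu^2\hat C^2)^{-1}$. Integrating (10) in an eigenbasis of $\hat C$ gives

$$
\log\mathbf E\big[\phi_p^\nu(\xi)\phi_{p'}^\nu(\xi)\big]=\tfrac12\log\det W+\nu p^TWp'-\frac{\nu^2}2\big(p^T\hat CWp+p'^T\hat CWp'\big).
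$$

Let $p,p'$ be values of $X$ on $S$. By (15), $\|W-I_d\|=O(1/L)$ and $\nu^2\|\hat C\|_F^2=O(\sqrt L)$. Since $\|p\|,\|p'\|\le5L$, the right-hand side equals

$$
\nu p^Tp'+\frac{\nu^2}2\big(\|\hat C\|_F^2-p^T\hat Cp\big)-\frac{\nu^2}2p'^T\hat Cp'+O(1).
$$

Using $Y\le\nu^{-2}$ and $\|\Lambda-\hat C\|\le2\kappa$, this is at most

$$
\nu p^Tp'-\frac{\nu^2}2p'^T\Lambda p'+O(1).
$$

The vector $v=\nu p'$ satisfies $\|v\|^2\le1/(4\kappa)\le s/4$, and $|w^Tv|\le s/8$ by the definition of $Y$. We may therefore exponentiate, average over $p$ using (16), and then average over $p'$. The result is

$$
\|\varphi_S^\nu\|_2^2=O(e^\beta).
$$

Nelson's inequality [Nel73] states that a function $\varphi$ with Hermite components $\varphi_j$ satisfies $\sum_jt^j\|\varphi_j\|_2^2\le\|\varphi\|_{1+t}^2$ for $0\le t\le1$. Take $t=1/\beta$ and $\vartheta=2t/(1+t)$. Hölder's inequality then gives

$$
[\Phi_S]_{\nu/\beta}\le\|\varphi_S^\nu\|_1^{1-\vartheta}\|\varphi_S^\nu\|_2^{\vartheta}=O\big(\mathbf{Prob}(S)^{0.9}\big).\tag{17}
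$$

Now let $\nu_j=2^{-j}\nu_0$, and partition the probability space into

$$
S_0=\{Y\le\nu_0^{-2}\},\qquad S_j=\{\nu_{j-1}^{-2}<Y\le\nu_j^{-2}\},\quad j\ge1.
$$

By Lemma 5, $\mathbf{Prob}(S_j)=O(\beta4^{-j})$. The same lemma shows that $\nu_j=\Omega(L^{-3/2})$ whenever $S_j$ is nonempty, so that $4\theta\le\nu_j/\beta$. The seminorm involves only degrees three and higher, so (17) yields

$$
[\Phi]_{4\theta}\le\sum_j\Big(\frac{4\theta\beta}{\nu_j}\Big)^{3/2}[\Phi_{S_j}]_{\nu_j/\beta}=O(\beta)\,(\theta\beta\sqrt\kappa L)^{3/2}\sum_{j\ge0}2^{1.5j-1.8j}.
$$

The series converges, which proves the lemma. □

### B.3 Accuracy of the estimates

We have $\Phi(0)=1$, $\nabla\Phi(0)=0$, and $\nabla^2\Phi(0)=\Delta$. Thus $\varphi=\varphi^\theta$ has the expansion

$$
\varphi(\xi)=1+\tfrac12(\xi^T\Delta\xi-\theta\operatorname{tr}\Delta)+\psi(\xi),
$$

where $\psi$ collects the Hermite degrees $j\ge3$.

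Taking the gradient multiplies the squared norm of a degree-$j$ component by $j/\theta$. Taking the Hessian multiplies it by $j(j-1)/\theta^2$. Since $j^2\le4^j$, each of $\mathbf E\psi^2$, $\theta\,\mathbf E\|\nabla\psi\|^2$, and $\theta^2\,\mathbf E\|\nabla^2\psi\|_F^2$ is at most $[\Phi]_{4\theta}^2$. Substituting $\theta=\rho^2L^{-3/2}\beta^{-7}$ into Lemma 6 and using (15), we obtain

$$
\mathbf E(\varphi-1)^2=O(L^{-1/2}),\qquad\mathbf E\|\nabla\varphi\|^2=O(\kappa^2\rho^2\beta^{-7}),\qquad\mathbf E\|\nabla^2\varphi-\Delta\|_F^2=O(\kappa^2L^{3/2}\beta^{-2}).
$$

Now apply Markov's inequality, the identity $\nabla^2\log\varphi=\nabla^2\varphi/\varphi-\nabla\varphi\nabla\varphi^T/\varphi^2$, and $\kappa\le7\sqrt L$. With probability at least $3/4$ over $\xi\sim\mathcal N(0,\theta I_d)$,

$$
\|\nabla\log\varphi(\xi)\|=O(\kappa\rho/\beta),\qquad\|\nabla^2\log\varphi(\xi)-\Delta\|_F=O(\kappa L^{3/4}/\beta).\tag{18}
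$$

We next relate $\varphi$ to the computable function $H$. Let

$$
\eta=(\hat\lambda B^TB-\hat C)\omega+(\lambda-\hat\lambda)w,
$$

and let $X_i$ be the value of $X$ at index $i$. Then $B^T(a_i-\hat\lambda\hat z)=X_i+\eta+\hat C\omega$, and $e^{a_i^T\hat z+b_i}$ is proportional to $q_ie^{-X_i^T\omega}$. Substitution in (10) shows that

$$
\log\phi^\theta_{X_i+\eta+\hat C\omega}(\omega+\theta\eta+\xi)=\log\phi_{X_i}^\theta(\xi)+X_i^T\omega+\eta^T\xi+\text{const},
$$

where the constant depends on neither $i$ nor $\xi$. By (11),

$$
\log H(\omega+\theta\eta+\xi)=\log\varphi(\xi)+\eta^T\xi+\text{const}.\tag{19}
$$

Suppose for the moment that step 1 used $\zeta=\omega+\theta\eta+\xi$ and $\zeta'=\omega+\xi'$, with independent $\xi,\xi'\sim\mathcal N(0,\theta I_d)$. By (19),

$$
J=\nabla^2\log\varphi(\xi),\qquad g-J\zeta'-\Gamma\omega=\nabla\log\varphi(\xi)-J\xi'+(\lambda-\hat\lambda)w.
$$

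On the event (18), the first bound in (12) holds and $\|J\|_F=O(\kappa L^{3/4})$. Conditionally on $\xi$, with probability at least $3/4$,

$$
\|J\xi'\|\le2\sqrt\theta\,\|J\|_F=O(\kappa\rho/\beta).
$$

Also $|\lambda-\hat\lambda|\le L^{-3}\le\kappa\rho/\beta$. Thus (12) holds with probability at least $1/2$ under this distribution.

Finally, $\|\omega\|\le2\rho$ and $\|\theta\eta\|\le\rho$. The relative entropy of this distribution with respect to the one actually used in step 1 is therefore

$$
\frac{\|\omega+\theta\eta\|^2+\|\omega\|^2}{2\theta}=O(L^{3/2}\beta^7).
$$

Inequality (3) completes the proof of Lemma 3. □

## C Proof of Theorem 3

In both reductions, $t\in(0,1/2)$ is a small fixed number and $d\to\infty$. The maxima over the ball are attained on the sphere, by convexity. The reductions also work in the bit model, since rounding the sampled data within a constant in norm changes $f^\star$ by $O(1)$.

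### C.1 Tensor spectral norm

First assume that $\|\mathcal A\|\le1$. Banach's theorem [Ban38] states that $|\mathcal A(u,v,w)|\le\|\mathcal A\|\|u\|\|v\|\|w\|$ for symmetric $\mathcal A$. Thus the matrix $\mathcal A_v=\mathcal A(v,\cdot,\cdot)$ has norm at most $\|v\|$. Define the symmetric matrix $Q$ by $v^TQv=\|\mathcal A_v\|_F^2/d$, so that $0\preceq Q\preceq I_d$.

Take independent $g\sim\mathcal N(0,I_d)$ and $g'\sim\mathcal N(0,2t^2(I_d-Q))$, and set

$$
X=g+\frac t{\sqrt d}\big(\mathcal A(g,g,\cdot)-\mathbf E\mathcal A(g,g,\cdot)\big)+g',\qquad r=d^{1/6}/t.
$$

For $\|v\|\le r$, the matrix $N=2td^{-1/2}\mathcal A_v$ has norm at most $2d^{-1/3}$. Gaussian integration gives

$$
\log\mathbf Ee^{v^TX}=\tfrac12v^T(I_d-N)^{-1}v-\tfrac12\log\det(I_d-N)-\tfrac12\operatorname{tr}N+t^2(\|v\|^2-v^TQv).
$$

Expand in powers of $N$ and use $\tfrac14\operatorname{tr}N^2=t^2v^TQv$. This yields

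$$
\log\mathbf Ee^{v^TX}=(\tfrac12+t^2)\|v\|^2+\frac t{\sqrt d}\mathcal A(v,v,v)+O\big(r^2\|N\|^2+d\|N\|^3\big).
$$

For large $d$, the remainder is bounded by an absolute constant. By Lemma 4 and (13), we obtain an instance with

$$
\log k=O(d^{2/3}/t),\qquad f^\star=(\tfrac12+t^2)r^2+t^{-2}\|\mathcal A\|+O(1).
$$

The assumed algorithm therefore estimates $\|\mathcal A\|$ within $O(t^2)$ in time $\exp(O(d^{2p/3}))$. Taking medians of independent runs makes the failure probability small.

For a general nonzero tensor, normalize so that $\|\mathcal A\|_F=1$, which gives $d^{-3/2}\le\|\mathcal A\|\le1$. Double $\mathcal A$ as long as the estimate guarantees $\|\mathcal A\|\le1/2$. For small $t$, this stops after $O(\log d)$ steps with $1/4\le\|\mathcal A\|\le1$. The additive error $O(t^2)$ is then a relative error $O(t^2)$. This proves (a).

### C.2 Maximum cut

We use the following standard consequence of the sparsification lemma [IPZ01], the nearly linear size PCP theorem [Din07], and the linear size reductions of [PY91]. There are constants $d_0$ and $\eta>0$ such that, under the randomized ETH, no randomized algorithm estimates the maximum cut of a $d$-vertex graph of degree at most $d_0$ within $\eta d$ in time $\exp(O(d^c))$, for any $c<1$.

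Let $Q$ be the Laplacian of such a graph divided by $2d_0$, so that $0\preceq Q\preceq I_d$. Set $y_0=1/(t\sqrt d)$ and $r^2=y_0d$. Let $X$ be the sum of a uniform vector in $\{-1,1\}^d$ and an independent $\mathcal N(0,ty_0Q)$ vector.

Write a point of norm $r$ as $v=\sqrt{y_0}\,w$, with $\|w\|^2=d$. With $\chi(y)=\log\cosh\sqrt y$,

$$
\log\mathbf Ee^{v^TX}=\sum_{j=1}^d\chi(y_0w_j^2)+\frac{ty_0^2}2w^TQw.\tag{20}
$$

The product formula $\cosh\sqrt y=\prod_{j\ge1}\big(1+4y/((2j-1)^2\pi^2)\big)$ shows that $\chi$ is concave on $[0,\infty)$. It also shows that $\chi''\le-2c_0$ on $[0,4]$, for an absolute constant $c_0>0$. For $y_0\le1$ it follows that

$$
\chi(y_0w_j^2)\le\chi(y_0)+\chi'(y_0)y_0(w_j^2-1)-c_0y_0^2(|w_j|-1)^2.\tag{21}
$$

Indeed, for $|w_j|\le2$ the gap below the tangent is at least $c_0y_0^2(w_j^2-1)^2$. For $|w_j|>2$ it is at least $3c_0y_0^2(w_j^2-1)$, by concavity.

Let $\bar w\in\{-1,1\}^d$ be the sign vector of $w$, and let $\varrho=\|w-\bar w\|$. Then $w^TQw\le\bar w^TQ\bar w+2\sqrt d\,\varrho$. When we sum (21) over $j$, the linear terms cancel. So (20) is at most

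$$
d\chi(y_0)+\frac{ty_0^2}2\bar w^TQ\bar w+y_0^2\big(t\sqrt d\,\varrho-c_0\varrho^2\big).
$$

The last term is at most $y_0^2t^2d/(4c_0)=1/(4c_0)$. When $w=\bar w$, expression (20) equals the sum of the first two terms. Also, $\bar w^TQ\bar w/2$ is the size of the cut defined by $\bar w$, divided by $d_0$.

By Lemma 4 and (13), we obtain an instance with

$$
\log k=O(d^{3/4}/\sqrt t),\qquad f^\star=d\chi(y_0)+\frac{\operatorname{maxcut}}{t\,d_0\,d}+O(1).
$$

For small enough $t$, the assumed algorithm estimates the maximum cut within $\eta d$ in time $\exp(O(d^{3p/4}))$. If $p<4/3$, this contradicts the randomized ETH, which proves (b). □
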